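# Exact Quadratic Error of the Kernel Conditional Hazard Estimator beyond the Classical Variance Formula

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the kernel ratio estimator of the hazard rate of a possibly censored response given a functional covariate, from i.i.d. data, under boundedness, positivity and continuity conditions on the conditional law. The covariate kernel is nonincreasing and decays rapidly, but may have unbounded support. The time kernel satisfies a tail condition, which an exponentially small ridge makes unnecessary. Without any regularity of the small ball probabilities, we characterize mean square consistency and give an equivalent of the quadratic error whenever it tends to zero. In that case the classical variance formula holds if and only if the weights satisfy a uniform integrability condition. For nonnegative responses and no ridge, we find the exact class of time kernels for which these results hold for all admissible laws and bandwidths. For a Gaussian covariate in a Hilbert space and a Gaussian covariate kernel, we exhibit bandwidths at which the classical variance has the wrong order, and we compute the true variance with its constant.

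**Keywords:** Conditional hazard function, functional data, kernel estimation, mean squared error, random energy model, small ball probabilities.

## 1 Introduction

The hazard rate measures the instantaneous risk of failure. In medicine, reliability and econometrics this risk often depends on a covariate which is a whole curve. A standard estimator divides a kernel estimator of the conditional density by a kernel estimator of the conditional survival function. To choose its two bandwidths one needs the exact size of its quadratic error.

For functional covariates, Ferraty *et al.* [10] proved almost complete convergence. Belkhir *et al.* [2, Theorem 3.1] stated an expansion of the mean squared error. They assume that the covariate kernel is supported on $[0,1]$ and that the rescaled covariate has an asymptotically factorizing density with respect to a reference measure. Related expansions were given by Djebbouri *et al.* [6] for mixing data, by Rabhi and Soltani [14] for random fields, and by Merouan *et al.* [13] for local linear weights. For vector covariates, Aurouet and Patilea [1] treat ratio estimators under censoring, and Efromovich [7] develops sharp minimax theory for the integrated error. To our knowledge, every available variance formula for the ratio estimator is obtained by linearizing the quotient. We call it the classical formula.

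In functional regression, Ferraty *et al.* [9] computed exact constants when ratios of small ball probabilities converge. Schafgans and Zinde-Walsh [15] proved asymptotic normality without that condition, for kernels bounded below on a compact support.

Kernels with unbounded support behave differently. Sums of random exponentials pass through three regimes, as in the random energy model (Derrida [5], Ben Arous *et al.* [3]). Biroli and Mézard [4] found these regimes in density estimation in growing dimension. Zavatone-Veth and Pehlevan [17] used the same analogy for the first-order limit of kernel regression on spheres. Neither paper determines the variance of a ratio estimator.

The aim of this paper is to find the quadratic error of the estimator of [2] over its whole range of mean square consistency. We work with i.i.d. data, under hypotheses (H1)–(H5) of Section 3. The only condition on the law of the covariate is that the point of interest lies in its support.

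- Under a tail condition (H6) on the time kernel, Theorem 3.1 characterizes mean square consistency and gives the exact error whenever the estimator is consistent.
- Theorem 3.2 says exactly when this variance reduces to the classical one. A corrected form of [2, Theorem 3.1] is a special case.
- Theorem 3.3 gives the sharp form of the tail condition for nonnegative responses. With a compactly supported time kernel, the unmodified estimator has infinite mean.
- Theorem 3.4 evaluates the non-classical variance for Gaussian covariates and a Gaussian kernel. For Brownian motion the classical formula can be wrong by a power of $n$, and can diverge while the estimator is consistent.

## 2 General notations and conditions

Let $(X_i,Y_i,\Delta_i)$, $1\le i\le n$, be independent copies of $(X,Y,\Delta)$. Here $X$ takes values in a semi-metric space $(\mathscr F,d)$, $Y$ is real and $\Delta\in\{0,1\}$. We fix a regular conditional law given $X$ and write
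$$\mathbb P(Y\in dt,\Delta=1\mid X=z)=f(z,t)\,dt,\qquad S(z,t)=\mathbb P(Y>t\mid X=z).$$
Fix $(x,y)$ and put $f_0=f(x,y)$, $S_0=S(x,y)$ and $\phi_x(r)=\mathbb P(d(x,X)\le r)$. The target is $\lambda_0=f_0/S_0$. When $\Delta\equiv1$ this is the conditional hazard of $Y$. Under conditionally independent right censoring with a continuous censoring law, it is the conditional hazard of the lifetime (see [1]).

Let $K$ be a kernel, $H$ a distribution function with density $H'$, and $h=h_n$, $b=b_n$ two bandwidths. Let $\varepsilon_n\in[0,1]$, and set
$$K_i=K(d(x,X_i)/h),\qquad U_i=(y-Y_i)/b,\qquad G=1-H+\varepsilon_n .$$
With $0/0=0$, the estimator is
$$\widehat\lambda=\frac{\sum_{i=1}^nK_i\Delta_iH'(U_i)}{b\sum_{i=1}^nK_iG(U_i)},\qquad \mathrm{MSE}=\mathbb E(\widehat\lambda-\lambda_0)^2 .\tag{1}$$
For $\varepsilon_n=0$ and $\Delta\equiv1$ this is the estimator of [2]. The optional ridge $\varepsilon_n$ is a familiar device (Fan [8]).

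If $n\mathbb P(K_1>0)>1$, there is a unique $t_n>0$ such that
$$n\,\mathbb E\frac{K_1}{K_1+t_n}=1.\tag{2}$$
We normalize the weights by $t_n$ instead of $n\mathbb EK_1$:
$$\xi_i=K_i/t_n,\qquad \eta_i=\frac{\xi_i}{1+\xi_i},\qquad q_n=n\mathbb E\eta_1^2,\qquad a_i=\frac{\xi_i\Delta_iH'(U_i)}{b\,\{S_0+\xi_iG(U_i)\}} .$$
The bias and variance terms involve expectations over one observation only:
$$B_n=\frac{\mathbb E[\eta_1\Delta_1H'(U_1)]}{b\,\mathbb E[\eta_1G(U_1)]}-\lambda_0,\tag{3}$$
$$V_n=n\mathbb Ea_1^2=\frac nb\,\mathbb E\int\Big(\frac{\xi_1H'(u)}{S_0+\xi_1G(u)}\Big)^2f(X_1,y-bu)\,du.\tag{4}$$
If $t_n$ does not exist we set $V_n=\infty$. The letters $c,C$ denote positive constants independent of $n$, and $\mathbb E[Z;A]=\mathbb E[Z\mathbf 1_A]$.

## 3 Asymptotic properties

We use the following hypotheses.

**(H1)** $\phi_x(r)>0$ for all $r>0$.

**(H2)** $K:[0,\infty)\to[0,\infty)$ is nonincreasing and positive near $0$. Either it has bounded support, or $K(2u)/K(u)\to0$ as $u\to\infty$.

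**(H3)** $H'$ is a bounded symmetric probability density, taken to be zero on $\{H=1\}$.

**(H4)** $h\to0$, $b\to0$ and $\varepsilon_n\to0$.

**(H5)** $f\le\tau<\infty$ on $\mathscr F\times\mathbb R$, and $S(z,y)\ge\beta>0$ for all $z$. The functions $f$ and $S$ are continuous at $(x,y)$, and $f_0>0$.

**(H6)** $\log J_n=O(1/b)$, where $\rho_n=H'/G$ and $J_n=1+\sup_z\mathbb E[\Delta_1\rho_n(U_1)^2\mid X_1=z]$.

### 3.1 Remarks on the assumptions

**Remark 3.1.** We assume no reference measure, no limit for $\phi_x(th)/\phi_x(h)$, and no relation between $n$ and the bandwidths. Hypothesis (H2) covers the uniform, Epanechnikov, exponential and Gaussian kernels. If $K$ has bounded support, the bounds in (H5) and (H6) are needed only for $z$ near $x$.

By Theorem 3.3, (H6) holds for every $H$ when $\varepsilon_n=e^{-1/b}$. With no ridge, it holds for the logistic kernel, and for the Gaussian kernel when $Y\ge0$.

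### 3.2 Quadratic error

**Theorem 3.1.** Under (H1)–(H6), $\mathrm{MSE}\to0$ if and only if $V_n\to0$. In that case
$$\widehat\lambda-\lambda_0=B_n+\sum_{i=1}^n(a_i-\mathbb Ea_i)+R_n,\qquad \mathbb ER_n^2=o(V_n),\tag{5}$$
and
$$\mathbb E\widehat\lambda-\lambda_0=B_n+o(\sqrt{V_n}),\qquad \operatorname{Var}\widehat\lambda\sim V_n,\qquad \mathrm{MSE}\sim B_n^2+V_n.\tag{6}$$

**Proof.** Put
$$Q_i=\frac{\xi_iG(U_i)}{S_0},\quad D=\sum_{i=1}^nQ_i,\quad p_i=\frac{Q_i}{1+Q_i},\quad \theta_n=\frac{\mathbb Ea_1}{\mathbb Ep_1},\quad \zeta_i=a_i-\theta_np_i .$$
Then $\mathbb E\zeta_i=0$, and $\widehat\lambda-\theta_n=D^{-1}\sum_i(1+Q_i)\zeta_i$ on $\{D>0\}$. Fix a smooth $\chi:[0,\infty)\to[0,1]$ equal to $0$ on $[0,1/4]$ and to $1$ on $[1/2,\infty)$. We decompose
$$\widehat\lambda-\theta_n=T_n+(1-\chi(D))(\widehat\lambda-\theta_n),\qquad T_n=\chi(D)(\widehat\lambda-\theta_n),\tag{7}$$
and apply Lemmas 3.2–3.4 below.

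Suppose $V_n\to0$. By Lemma 3.2, $q_n=o(b)$ and $\theta_n$ is bounded. By (H6), $J_nb^{-2}\le e^{C/b}=e^{o(1/q_n)}$. Lemma 3.4 then shows that the last term of (7) has second moment $O(e^{-c/q_n})=o(q_n)=o(V_n)$. By Lemma 3.3,
$$\mathbb E\Big(\widehat\lambda-\theta_n-\sum_i\zeta_i\Big)^2=o(V_n).$$
Since $n\mathbb E\zeta_1^2\sim V_n$ and $\theta_n=\lambda_0+B_n+o(\sqrt{V_n})$, we obtain (6). As $B_n\to0$, the MSE tends to zero. Finally, $\theta_n\sum_i(p_i-\mathbb Ep_i)$ has variance $O(q_n)=o(V_n)$, which gives (5).

Conversely, suppose $\mathrm{MSE}\to0$. If $n\ge2$ and $n\mathbb P(K_1>0)\le1$, then $\widehat\lambda=0$ with probability at least $(1-1/n)^n\ge1/4$, so $\mathrm{MSE}\ge\lambda_0^2/4$. Hence $t_n$ exists for large $n$. Since $\mathbb E\widehat\lambda^2$ is bounded for large $n$, Lemma 3.2 gives $q_n=O(b)\to0$. By Lemmas 3.2 and 3.3,
$$\sqrt{\mathrm{MSE}}\ge\|\chi(D)(\widehat\lambda-\lambda_0)\|_2\ge\|T_n\|_2-|\theta_n-\lambda_0|\ge(1-o(1))\sqrt{V_n}-|B_n|.$$
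Therefore $V_n\to0$. □

The next four lemmas assume (H1)–(H5) and that $t_n$ exists for large $n$.

**Lemma 3.1.** For every $r>0$, $nK(r/h)/t_n\to0$. Let $\omega$ be any of $\xi_1,\eta_1,\xi_1^2,\eta_1^2$. If the functions $w_n$ are uniformly bounded and $w_n(z)\to w$ as $n\to\infty$ and $z\to x$ jointly, then $\mathbb E[\omega w_n(X_1)]/\mathbb E\omega\to w$. In particular,
$$\frac{\mathbb E[\omega\Delta_1H'(U_1)]}{b\,\mathbb E\omega}\to f_0,\qquad \frac{\mathbb E[\omega G(U_1)]}{\mathbb E\omega}\to S_0,\qquad \frac{\mathbb E[\omega\Delta_1H'(U_1)^2]}{b\,\mathbb E\omega}\to f_0\int H'^2 .\tag{8}$$

**Lemma 3.2.** We have $B_n\to0$. For large $n$, $V_n\ge cq_n/b$ and $\mathbb E\widehat\lambda^2\ge cq_n/b$. If $q_n\to0$, then
$$n\mathbb Ep_1\to1,\qquad n\mathbb Ep_1^2\le Cq_n,\qquad \theta_n=\lambda_0+B_n+o(\sqrt{V_n}),\qquad n\mathbb E\zeta_1^2\sim V_n .$$

**Lemma 3.3.** If $q_n\to0$, then $\mathbb E(T_n-\sum_i\zeta_i)^2=o(V_n)$.

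**Lemma 3.4.** If $q_n\to0$, then $\mathbb E[1+\widehat\lambda^2;\,D<1/2]\le CJ_nb^{-2}e^{-c/q_n}$ for large $n$.

**Proof of Lemma 3.1.** Restricting the expectation in (2) to $\{d(x,X_1)\le r/2\}$ gives
$$t_n\ge(n\phi_x(r/2)-1)\,K(r/(2h)).$$
The first claim follows from (H1) and (H2).

Thus $\eta_1\le\xi_1=o(1/n)$ uniformly on $\{d(x,X_1)>r\}$. On the other hand, $\mathbb E\xi_1\ge\mathbb E\eta_1=1/n$ and $\mathbb E\xi_1^2\ge\mathbb E\eta_1^2\ge1/n^2$. Hence $\mathbb E[\omega;d(x,X_1)>r]=o(\mathbb E\omega)$, which proves the second claim. To get (8), apply it to
$$\int H'(u)f(z,y-bu)\,du,\qquad \varepsilon_n+\int H'(u)S(z,y-bu)\,du,\qquad \int H'(u)^2f(z,y-bu)\,du.\tag{9}$$
These are the conditional expectations of $\Delta_1H'(U_1)/b$, $G(U_1)$ and $\Delta_1H'(U_1)^2/b$ given $X_1=z$. They are bounded and converge by (H3)–(H5). □

**Proof of Lemma 3.2.** By (8), $B_n\to0$. Since $G\le2$ and $S_0\le1$, we have $a_1\ge\eta_1\Delta_1H'(U_1)/(2b)$. So (8) with $\omega=\eta_1^2$ gives $V_n\ge cq_n/b$.

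Next, $1-e^{-\xi_1}\le2\eta_1$, so $\mathbb Ee^{-\xi_1}\ge1-2/n$. For large $n$,
$$\mathbb P\Big(\sum_{j\ge2}\xi_j\le4\Big)\ge(1-2/n)^{n-1}-e^{-4}\ge c .$$
This event is independent of the first observation. On it, the first summand of (1) is at least $\eta_1\Delta_1H'(U_1)/(8b)$. The summands are nonnegative, so $\widehat\lambda^2$ is at least the sum of their squares. Hence $\mathbb E\widehat\lambda^2\ge cq_n/b$ by (8).

Now let $q_n\to0$. We have $p_1\le2\eta_1/S_0$, which bounds $n\mathbb Ep_1^2$. Direct calculation gives
$$a_1-\frac{\eta_1\Delta_1H'(U_1)}{bS_0}=a_1\eta_1\Big(1-\frac{G(U_1)}{S_0}\Big),\qquad p_1-\frac{\eta_1G(U_1)}{S_0}=p_1\eta_1\Big(1-\frac{G(U_1)}{S_0}\Big).$$
By Cauchy–Schwarz, $n$ times the expectations of the right sides are $O(\sqrt{q_nV_n})$ and $O(q_n)$. With (2) and (8), this yields $n\mathbb Ep_1\to1$ and
$$\theta_n=\lambda_0+B_n+O(\sqrt{q_nV_n}+q_n).$$
The error is $o(\sqrt{V_n})$ because $q_n\le CbV_n$ and $q_n\to0$. Finally, $n\theta_n^2\mathbb Ep_1^2\le C(1+q_nV_n)q_n=o(V_n)$, so $n\mathbb E\zeta_1^2\sim V_n$. □

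**Proof of Lemma 3.3.** The argument is of Hoeffding projection type, with each observation kept in its own denominator. Let $\psi(w)=\chi(w)/w$. Then $|\psi^{(k)}(w)|\le C(1+w)^{-k-1}$ for $k=0,1,2$, and
$$T_n-\sum_i\zeta_i=\sum_i\zeta_ir_i,\qquad r_i=(1+Q_i)\psi(D)-1 .$$

*Diagonal terms.* Let $D_i=D-Q_i$. The variable $r_1$ is bounded. When $|D_1-1|\le1/2$, it equals $(1-D_1)/(Q_1+D_1)$. Thus $|r_1|\le C\min(1,|D_1-1|)$.

By Lemma 3.2, $\sum_{j\ge2}p_j\to1$ and $\max_jp_j\le(\sum_jp_j^2)^{1/2}\to0$ in probability. Since $Q_j=p_j/(1-p_j)$, it follows that $D_1\to1$ in probability. As $D_1$ is independent of $\zeta_1$, we get $n\mathbb E\zeta_1^2r_1^2=o(V_n)$.

*Off-diagonal terms.* Condition on $w=\sum_{j\ge3}Q_j$. Then $r_1r_2=\Phi(Q_1,Q_2)$, where
$$\Phi(u,v)=\{(1+u)\psi(u+v+w)-1\}\{(1+v)\psi(u+v+w)-1\}.$$
The functions $\Phi$, $\partial_u\Phi$, $\partial_v\Phi$ and $\partial_u\partial_v\Phi$ are bounded uniformly in $u,v,w\ge0$. Hence
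$$|\Phi(u,v)-\Phi(u,0)-\Phi(0,v)+\Phi(0,0)|\le C\min(1,u,v,uv)\le C'\frac u{1+u}\,\frac v{1+v}.$$
Because $\zeta_1$ and $\zeta_2$ are centred and come from independent observations, the last three terms on the left contribute nothing to $\mathbb E[\zeta_1\zeta_2\,\cdot\,]$. Therefore
$$n^2|\mathbb E\zeta_1\zeta_2r_1r_2|\le C(n\mathbb E|\zeta_1|p_1)^2\le C(n\mathbb E\zeta_1^2)(n\mathbb Ep_1^2)=O(q_nV_n).\qquad\square$$

**Proof of Lemma 3.4.** Put $\widetilde Q_j=\min(Q_j,1/8)$ and $A=\{\sum_j\widetilde Q_j<5/8\}$. For each $i$,
$$\{D<1/2\}\subset\{D_i<1/2\}\subset A .$$
By Lemma 3.2, $n\mathbb E\widetilde Q_1\ge n\mathbb Ep_1-9n\mathbb Ep_1^2\ge7/8$ for large $n$, and $n\mathbb E\widetilde Q_1^2\le Cq_n$. As in Maurer [12], the inequality $e^{-u}\le1-u+u^2/2$ for $u\ge0$ gives
$$\mathbb P(A)\le\inf_{s>0}\exp(-s/4+Cs^2q_n)\le e^{-c/q_n}.$$

Let $\pi_i=Q_i/D$. Then $\sum_i\pi_i\le1$ and $b\widehat\lambda=\sum_i\pi_i\Delta_i\rho_n(U_i)$. Thus $b^2\widehat\lambda^2\le\sum_i\pi_i\Delta_i\rho_n(U_i)^2$.

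Let $\mathbb E_i$ denote integration over $(Y_i,\Delta_i)$, given $X_i$ and the other observations. With these fixed, $\pi_i$ is a nondecreasing function of $Y_i$. If $\pi_i^0$ is its value at $Y_i=y$, then $\mathbb E_i\pi_i\ge\beta\pi_i^0$ by (H5). On $\{Y_i\le y\}$ we have $\pi_i\le\pi_i^0$. On $\{Y_i>y\}$ we have $G(U_i)\ge1/2$. Consequently
$$\mathbb E_i[\pi_i\Delta_i\rho_n(U_i)^2]\le\pi_i^0J_n+4\|H'\|_\infty^2\mathbb E_i\pi_i\le CJ_n\mathbb E_i\pi_i .$$
The event $\{D_i<1/2\}$ does not involve observation $i$, so
$$b^2\,\mathbb E[\widehat\lambda^2;D<1/2]\le CJ_n\sum_i\mathbb E[\pi_i;D_i<1/2]\le CJ_n\mathbb P(A).\qquad\square$$

### 3.3 Validity of the classical formula

Put $\xi^0=K_1/(n\mathbb EK_1)$ and
$$v_n=\frac{\mathbb EK_1^2}{n(\mathbb EK_1)^2},\qquad \sigma^2=\frac{\lambda_0}{S_0}\int H'^2,\qquad B_n^0=\frac{\mathbb E[K_1\Delta_1H'(U_1)]}{b\,\mathbb E[K_1G(U_1)]}-\lambda_0 .$$
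The classical bias is $B_n^0$ and the classical variance is $\sigma^2v_n/b$. Consider the condition
$$\mathbb E[K_1^2;\,K_1>\delta\,n\mathbb EK_1]=o(\mathbb EK_1^2)\quad\text{for every }\delta>0.\tag{U}$$

**Theorem 3.2.** Assume (H1)–(H5). If (U) holds, then $V_n\sim\sigma^2v_n/b$ and $B_n=B_n^0+O(v_n)$. If (H6) holds and $\mathrm{MSE}\to0$, then $\operatorname{Var}\widehat\lambda\sim\sigma^2v_n/b$ if and only if (U) holds.

**Proof.** Under (U), for every $\delta>0$ we eventually have $\mathbb EK_1^2\le2\delta n(\mathbb EK_1)^2$, so $v_n\to0$. If instead $\mathrm{MSE}\to0$ and the variance is classical, then again $v_n\to0$. By Theorem 3.1 it therefore suffices to assume $v_n\to0$, to compare the biases, and to show that (U) is equivalent to $V_n\sim\sigma^2v_n/b$.

Lemma 3.5 below gives $t_n\sim n\mathbb EK_1$ and $B_n=B_n^0+O(v_n)$. Let $\overline V_n$ be (4) with $S_0+\xi_1G$ replaced by $S_0$. By (8), $\overline V_n\sim\sigma^2v_n/b$. Moreover,
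$$\overline V_n-V_n=\frac nb\,\mathbb E\Big[\xi_1^2\int H'(u)^2f(X_1,y-bu)\big\{S_0^{-2}-(S_0+\xi_1G(u))^{-2}\big\}du\Big].$$
The braces lie between $0$ and $C\min(\xi_1,1)$. So (U) makes this difference $o(v_n/b)$.

Conversely, the braces are at least some $c_\delta>0$ when $\xi_1>\delta$ and $u\le0$. By Lemma 3.1, $d(x,X_1)\to0$ uniformly on $\{\xi_1>\delta\}$. Hence, for large $n$,
$$\overline V_n-V_n\ge c_\delta'\,(n/b)\,\mathbb E[\xi_1^2;\xi_1>\delta].$$
If the left side is $o(v_n/b)$, then (U) follows. □

**Lemma 3.5.** Assume (H1)–(H5), and let $\delta_n=n\mathbb E[(\xi^0)^2/(1+\xi^0)]\le v_n$. If $\delta_n\to0$, then $t_n$ exists for large $n$, $t_n\sim n\mathbb EK_1$, and $B_n=B_n^0+O(\delta_n)$.

**Proof of Lemma 3.5.** The decreasing function
$$u\mapsto n\mathbb E\frac{\xi^0}{\xi^0+u}=\frac1u\Big(1-n\mathbb E\frac{(\xi^0)^2}{\xi^0+u}\Big)$$
exceeds $1$ at $u=1/2$ once $\delta_n<1/4$. So $t_n$ exists, and the function equals $1$ at $u_n=t_n/(n\mathbb EK_1)>1/2$. The identity then gives $1-2\delta_n\le u_n\le1$.

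The variables $\xi_1-\eta_1$ and $\xi_1-\xi^0$ are nonnegative, and each has mean $(u_n^{-1}-1)/n$. Thus $n\mathbb E|\eta_1-\xi^0|=O(\delta_n)$. The functions (9) are bounded, and $n\mathbb E[\eta_1G(U_1)]\to S_0$. Hence $B_n-B_n^0=O(\delta_n)$. □

To expand the bias we need smoothness in time.

**(H7)** $\mu_2=\int u^2H'(u)du<\infty$ and $\varepsilon_n=o(b^2)$. The derivatives $\partial_t^2f(z,t)$ and $\partial_t^2S(z,t)$ exist and are bounded for $z\in\mathscr F$ and $t$ near $y$, and are continuous at $(x,y)$.

Put $g(z)=f(z,y)-\lambda_0S(z,y)$ and
$$m_n=\frac{\mathbb E[K_1g(X_1)]}{S_0\,\mathbb EK_1},\qquad B_H=\frac{\mu_2}{2S_0}(\partial_t^2f-\lambda_0\partial_t^2S)(x,y).$$

**Corollary 3.1.** Under (H1)–(H7) and (U), if $v_n/b\to0$, then
$$\mathrm{MSE}=(m_n+B_Hb^2)^2+\frac{\sigma^2v_n}{b}+o\Big(m_n^2+b^4+\frac{v_n}b\Big).$$

**Proof.** By symmetry of $H'$, the first function in (9) equals
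$$f(z,y)+\tfrac12\int H'(u)\{f(z,y+bu)+f(z,y-bu)-2f(z,y)\}\,du.$$
After division by $b^2$, the braces are bounded by $Cu^2$ and converge to $u^2\partial_t^2f(x,y)$ as $b\to0$ and $z\to x$. The same holds for $S$. Dominated convergence and Lemma 3.1 with $\omega=\xi_1$ give
$$B_n^0=m_n+B_Hb^2+o(|m_n|+b^2).\tag{10}$$
This step uses the existence of $t_n$, but not (U). Now apply Theorems 3.1 and 3.2. □

**Remark 3.2.** In the setting of [2], $\mathbb EK_1^j\sim\beta_j\phi_x(h)$ for $j=1,2$ and positive constants $\beta_j$, and $nb\phi_x(h)\to\infty$. Then $n\mathbb EK_1\to\infty$ while $K$ is bounded, so (U) is automatic. The variance term is
$$\frac{\beta_2\lambda_0\int H'^2}{\beta_1^2S_0\,nb\,\phi_x(h)}.$$
If $g$ is Fréchet differentiable at $x$, replacing $g(X_1)$ by $Dg(x)[X_1-x]$ changes $m_n$ by $o(h)$. This recovers [2, Theorem 3.1] with corrections: the bias is squared, the factor $\int H'^2$ appears, and the bias of the distribution function enters with a plus sign.

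A condition such as (H6) is also needed. Let $\rho=H'/(1-H)$ be the hazard rate of the kernel itself, and consider
$$\limsup_{u\to\infty}\frac1u\log\int_0^u\rho(v)^2dv<\infty.\tag{T}$$

**Theorem 3.3.** Assume (H1)–(H5).

(a) Hypothesis (H6) holds if $\varepsilon_n\ge e^{-1/b}$, or if $\rho$ is bounded, or if $Y\ge0$ and (T) holds.

(b) Let $\varepsilon_n=0$ and suppose (T) fails. Let $\phi_x$ be continuous with $\phi_x(0)=0$, and let $K$ vanish on $(1,\infty)$ with $K(1)>0$. Then there are bandwidths satisfying (H4) for which $nb\phi_x(h)\to\infty$ and $V_n\to0$, but $\mathrm{MSE}\to\infty$.

(c) If $\varepsilon_n=0$ and $H'$ has compact support, then $\mathbb E\widehat\lambda=\infty$ for all large $n$.

Thus, for nonnegative responses and no ridge, the conclusion of Theorem 3.1 holds for all laws, kernels $K$ and bandwidths satisfying (H1)–(H5) exactly when $H$ satisfies (T).

**Proof.** (a) The first two cases follow from $\rho_n\le\|H'\|_\infty/\varepsilon_n$ and $\rho_n\le\rho$. If $Y\ge0$, then $U_1\le y/b$, so
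$$J_n\le1+4\|H'\|_\infty^2+\tau b\int_0^{y/b}\rho^2 .$$

For (b) and (c), fix $r>0$ such that $f(z,t)\ge f_0/2$ when $d(x,z)\le r$ and $|t-y|\le r$.

(b) Choose $u_k\to\infty$ and $M_k\to\infty$ with $\int_0^{u_k}\rho^2\ge e^{M_ku_k}$. Put $L_k=u_k\sqrt{M_k}$, and choose increasing integers $n_k$ with $L_k/n_k\to0$. For $n_k\le n<n_{k+1}$, take $b=r/u_k$ and $h$ with $n\phi_x(h)=L_k$.

Then $h\to0$ by (H1), and $nb\phi_x(h)=r\sqrt{M_k}\to\infty$. Condition (U) holds and $v_n\le C/L_k$, so $V_n\to0$ by Theorem 3.2.

For large $n$, exactly one $K_i$ is nonzero with probability $L_k(1-L_k/n)^{n-1}\ge e^{-2L_k}$. On this event $\widehat\lambda=\Delta_i\rho(U_i)/b$. Hence
$$\mathbb E\widehat\lambda^2\ge e^{-2L_k}\frac{f_0}{2b}\int_0^{u_k}\rho^2\ge\frac{f_0}{2b}\,e^{(M_k-2\sqrt{M_k})u_k}\to\infty .$$

(c) Let $u_0$ be the right endpoint of the support of $H$, and take $n$ so large that $2bu_0<r$. With positive probability, $K_1>0$, $d(x,X_1)\le r$, and $Y_j<y-bu_0$ for all $j\ge2$. On this event $\widehat\lambda=\Delta_1\rho(U_1)/b$. Its conditional mean is at least
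$$\frac{f_0}2\int_0^{u_0}\rho=\frac{f_0}2\big[-\log(1-H)\big]_0^{u_0}=\infty.\qquad\square$$

### 3.4 Gaussian covariates

Let $\mathscr F$ be an infinite-dimensional separable Hilbert space. Let $X$ be centred Gaussian, with covariance eigenvalues $\nu_j>0$ in an orthonormal basis. Let $x$ be any point, with coordinates $x_j$, and take $K(u)=e^{-u^2}$. Then (H1) and (H2) hold.

Write $\gamma=h^{-2}$, $Z=\|X-x\|^2$, $F(r)=\mathbb P(Z\le r)$ and
$$\Lambda(s)=-\log\mathbb Ee^{-sZ}=\sum_j\Big\{\tfrac12\log(1+2s\nu_j)+\frac{sx_j^2}{1+2s\nu_j}\Big\},\qquad I(s)=\Lambda(s)-s\Lambda'(s).$$
We have
$$-\Lambda''(s)=\sum_j\Big\{\frac{2\nu_j^2}{(1+2s\nu_j)^2}+\frac{4\nu_jx_j^2}{(1+2s\nu_j)^3}\Big\},\qquad \varsigma_s^2:=-s^2\Lambda''(s)\to\infty\quad(s\to\infty).\tag{11}$$
The function $\Lambda'$ decreases from $\mathbb EZ$ to $0$, and $I$ increases from $0$ to $\infty$. For $n\ge2$, define $\gamma_n^*$, $r_n$ and $\alpha_n$ by
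$$I(\gamma_n^*)=\log n,\qquad r_n=\frac{\Lambda(\gamma)-\log n}{\gamma},\qquad \Lambda'(\alpha_n\gamma)=r_n,$$
with $\alpha_n=\infty$ if $r_n\le0$. Then $\xi^0=e^{-\gamma(Z-r_n)}$ when $X=X_1$. Also, $\alpha_n>1$ if and only if $\gamma<\gamma_n^*$.

**Theorem 3.4.** In this setting, assume (H3)–(H5).

(i) If $\liminf\alpha_n>2$, then (U) holds and $V_n\sim\sigma^2e^{2\Lambda(\gamma)-\Lambda(2\gamma)}/(nb)$.

(ii) If $\alpha_n\to\alpha\in(1,2)$, then $V_n=o(v_n/b)$, and
$$V_n\sim\Gamma(1+\alpha)\Gamma(2-\alpha)\,\frac{f_0}{S_0^{\alpha}}\Big(\int_{\{H<1\}}\frac{H'^2}{(1-H)^{2-\alpha}}\Big)\,\frac{n\,\phi_x(\sqrt{r_n})}{b}.\tag{12}$$

(iii) If $\liminf\gamma/\gamma_n^*>1$, then $\mathrm{MSE}\ge c/b$ for large $n$.

In cases (i) and (ii), if (H6) holds and $V_n\to0$, then $\operatorname{Var}\widehat\lambda\sim V_n$ and $\mathrm{MSE}\sim(B_n^0)^2+V_n$.

**Proof.** Let $d\mathbb P_s=e^{\Lambda(s)-sZ}d\mathbb P$ and $W_s=s(Z-\Lambda'(s))$. Under $\mathbb P_s$, the variable $W_s$ is centred with variance $\varsigma_s^2$. We use Lemma 3.6 below.

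(i) Fix $a$ with $2<a<\liminf\alpha_n$. By (11), $|\Lambda''(ks)|\ge k^{-3}|\Lambda''(s)|$ for $k\ge1$. So, for large $n$,
$$2\gamma\{\Lambda'(2\gamma)-r_n\}\ge2\gamma\int_{2\gamma}^{a\gamma}|\Lambda''|\ge c\,\varsigma_{2\gamma}^2 .$$
Chebyshev's inequality gives
$$\frac{\mathbb E[K_1^2;\xi^0>\delta]}{\mathbb EK_1^2}=\mathbb P_{2\gamma}(\xi^0>\delta)\le\mathbb P_{2\gamma}\big(W_{2\gamma}<-c\,\varsigma_{2\gamma}^2+2\log(1/\delta)\big)\to0 .$$
This is (U), and Theorem 3.2 applies.

(ii) Let $s=\alpha_n\gamma$ and $N_n=nF(r_n)\sim nM_s$. By concavity of $\Lambda$, $\log n=\Lambda(\gamma)-\gamma\Lambda'(s)\le I(s)$. Hence $N_n=O(1/\varsigma_s)\to0$.

Since $\xi^0=e^{-W_s/\alpha_n}$, the density of $\xi^0$ multiplied by $n/N_n$ is
$$\frac{nM_s}{N_n}\,\alpha_nw^{-\alpha_n-1}p_s^*(-\alpha_n\log w)\longrightarrow\alpha w^{-\alpha-1},\qquad w>0.\tag{13}$$
For fixed $1<\alpha'<\alpha<\alpha''<2$ and large $n$, it is at most $C(w^{-\alpha'-1}+w^{-\alpha''-1})$. Thus $\delta_n=O(N_n)$. Lemma 3.5 gives $t_n\sim n\mathbb EK_1$ and $B_n=B_n^0+O(N_n)$.

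For $1<a<2$ and $\kappa>0$, the beta integral gives
$$\int_0^\infty\frac{w^{1-a}\,dw}{(S_0+\kappa w)^2}=\Gamma(a)\Gamma(2-a)\,S_0^{-a}\kappa^{a-2}.\tag{14}$$
Also $\int_{\{H<1\}}H'^2(1-H)^{a-2}\le\|H'\|_\infty/(a-1)$.

Condition on $\xi^0=w$ in (4), so that $bV_n/N_n$ becomes an integral over $(w,u)$. For large $n$, its integrand is at most
$$C\Big(\frac{wH'(u)}{S_0+w(1-H(u))}\Big)^2(w^{-\alpha'-1}+w^{-\alpha''-1}),$$
which is integrable by the preceding two facts. For fixed $w>0$, Lemma 3.1 shows that $\xi^0=w$ forces $\|X_1-x\|\to0$. So the conditional mean of $f(X_1,y-bu)$ tends to $f_0$. Dominated convergence, (13) and (14) now give (12).

By Fatou's lemma,
$$\liminf\frac{v_n}{N_n}\ge\alpha\int_0^\infty w^{1-\alpha}dw=\infty,$$
so $V_n=o(v_n/b)$.

(iii) Write $t_n=e^{-\gamma r}$ and $a=\gamma_n^*/\gamma$, so that $\limsup a<1$. Since $\eta_1\le\min(1,\xi_1)\le\xi_1^a$,
$$1=n\mathbb E\eta_1\le ne^{\gamma_n^*r-\Lambda(\gamma_n^*)}=\exp\{\gamma_n^*(r-\Lambda'(\gamma_n^*))\}.$$
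Thus $r\ge\Lambda'(\gamma_n^*)$.

We claim that $F(r+w)\le Ce^{\gamma_n^*w}F(r)$ for $w\ge0$. If $r=\Lambda'(s)$ with $s_0\le s\le\gamma_n^*$, this follows from Lemma 3.6. Otherwise $F(r)\ge F(\Lambda'(s_0))>0$, and the claim is trivial. Therefore
$$1\le n\mathbb E\min(1,\xi_1)=n\int_0^\infty\gamma e^{-\gamma w}F(r+w)\,dw\le\frac{CnF(r)}{1-a}\le\frac{4Cq_n}{1-a}.$$
The last step uses $\eta_1\ge1/2$ on $\{Z\le r\}$. So $q_n\ge c$, and Lemma 3.2 gives $\mathbb E\widehat\lambda^2\ge c/b$. This proves (iii).

In (i) and (ii) we have shown that $B_n-B_n^0=O(bV_n)$. The last assertion follows from Theorem 3.1. □

The following lemma is a local form of the classical small ball asymptotics of Sytaya [16]. We include a proof.

**Lemma 3.6.** Let $M_s=e^{-I(s)}/(\sqrt{2\pi}\,\varsigma_s)$. There is $s_0$ such that, for $s\ge s_0$, the variable $W_s$ has density $M_se^wp_s^*(w)$ under $\mathbb P$, with $0\le p_s^*\le2$. As $s\to\infty$, $p_s^*\to1$ locally uniformly and $F(\Lambda'(s))\sim M_s$. Moreover,
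$$F(\Lambda'(s)+w)\le4e^{sw}F(\Lambda'(s))\qquad(s\ge s_0,\ w\ge0).$$

**Proof of Lemma 3.6.** Under $\mathbb P_s$, the coordinates of $X-x$ are independent and normal, with means $-x_j/(1+2s\nu_j)$ and variances $\nu_j/(1+2s\nu_j)$. Put
$$\omega_j=\frac{2s\nu_j}{1+2s\nu_j}\in(0,1),\qquad \kappa_j=\frac{sx_j^2}{(1+2s\nu_j)^2}.$$
Then $\varsigma_s^2=\sum_j(\omega_j^2/2+2\kappa_j\omega_j)$. The characteristic function of $W_s$ under $\mathbb P_s$ is
$$\varphi_s(u)=e^{-ius\Lambda'(s)}\prod_j(1-iu\omega_j)^{-1/2}\exp\frac{iu\kappa_j}{1-iu\omega_j}.$$
For $|u|\le1/2$, expansion gives $\log\varphi_s(u)=-u^2\varsigma_s^2/2+O(|u|^3\varsigma_s^2)$. Hence $\varphi_s(u/\varsigma_s)\to e^{-u^2/2}$ for every $u$. Furthermore,
$$|\varphi_s(u)|=\prod_j(1+u^2\omega_j^2)^{-1/4}\exp\Big(-\frac{u^2\kappa_j\omega_j}{1+u^2\omega_j^2}\Big).$$
This is at most $e^{-u^2\varsigma_s^2/4}$ for $|u|\le1$.

For $|u|>1$, keep the first four factors $(1+u^2\omega_j^2)^{-1/4}$, in which $\omega_j\ge1/2$ for large $s$. Bound all the others by their values at $u=1$. This gives $|\varphi_s(u)|\le Cu^{-2}e^{-\varsigma_s^2/4}$.

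It follows that $\varphi_s(\cdot/\varsigma_s)$ converges in $L^1$. By Fourier inversion, the $\mathbb P_s$-density of $W_s/\varsigma_s$ converges uniformly to the standard normal density. Since $d\mathbb P=e^{W_s-I(s)}d\mathbb P_s$, the assertions about $p_s^*$ follow. Integrating the density gives those about $F$. □

### 3.5 Asymptotic normality

**Corollary 3.2.** Assume (H1)–(H6) and $V_n\to0$. Then $V_n^{-1/2}(\widehat\lambda-\lambda_0-B_n)\xrightarrow{\mathscr D}\mathscr N(0,1)$ if and only if $n\mathbb E[a_1^2;a_1>\delta\sqrt{V_n}]=o(V_n)$ for every $\delta>0$.

**Proof.** By Lemma 3.2, $n\mathbb Ea_1=O(1)$ and $V_n\ge cq_n/b\ge c/(nb)$. Thus $n(\mathbb Ea_1)^2=o(V_n)$, and centring does not affect Lindeberg's condition. Apply the Lindeberg–Feller theorem to the i.i.d. summands in (5). □

## 4 Remarks and commentary

1. **Brownian motion.** Let $X$ be a standard Brownian motion in $L^2[0,1]$ and $x=0$. The Cameron–Martin formula gives $\Lambda(s)=\frac12\log\cosh\sqrt{2s}$. Take $h=(\sqrt2\,\ell\log n)^{-1}$ with $\ell>0$. Then $\Lambda(\gamma)\sim\ell\log n$, $I(s)\sim\Lambda(s)/2$ and $\gamma/\gamma_n^*\to\ell^2/4$. Also $\alpha_n\to\ell^2/(4(\ell-1)^2)$ if $\ell>1$, and $\alpha_n\to\infty$ otherwise. Put $\ell_0=(8+2\sqrt2)/7\approx1.547$. Theorem 3.4 and Lemma 3.6 give
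$$bV_n=\begin{cases}n^{(2-\sqrt2)\ell-1+o(1)},&0<\ell<\ell_0,\\[2pt] n^{-(2-\ell)^2/(4(\ell-1))+o(1)},&\ell_0<\ell<2,\end{cases}$$
and $\mathrm{MSE}\to\infty$ for $\ell>2$. The classical formula gives the first exponent for every $\ell$. For example, take logistic $H$, $b=1/\log n$ and $\ell=1.8$. The classical variance tends to infinity, while the true variance is $n^{-1/80+o(1)}$.

2. **The non-classical bandwidths can be the better ones.** In the same example, keep logistic $H$ and $b=1/\log n$, with $\varepsilon_n=0$, $\Delta\equiv1$ and $y>0$. Let $Y$ be exponential with rate $1+\min(\|X\|^2,1)$. Then $g(z)=S_0\|z\|^2+O(\|z\|^4)$. Under $\mathbb P_\gamma$, the variable $Z$ has mean $\Lambda'(\gamma)\sim(4\ell\log n)^{-1}$ and second moment $O((\log n)^{-2})$. By (10) and Theorem 3.4,
$$\mathrm{MSE}\sim(4\ell\log n)^{-2}\qquad(0<\ell<2,\ \ell\ne\ell_0).$$
The leading constant keeps decreasing as $\ell\uparrow2$, beyond the range of the classical formula.

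3. **The constant in (12).** In this regime the variance comes from samples in which a single weight is comparable to the sum of all the others. The factor $\Gamma(1+\alpha)\Gamma(2-\alpha)$ is known from the moments of self-normalized weights with a fixed regularly varying tail (see Hörmann and Swan [11, Theorem 2.2]). The factors $S_0^{-\alpha}$ and $(1-H)^{\alpha-2}$ are specific to the hazard ratio. They appear because the heavy observation also changes the estimated survival function.

4. **Scope.** The results are pointwise, assume independent observations, and concern the estimator (1). They are not minimax statements. The boundary cases $\alpha_n\to1$ and $\alpha_n\to2$ are covered by Theorem 3.1, but we have not reduced $V_n$ to a closed form there.
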